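\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.6cm]{geometry}
\def\R{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}

\title{Rates in a semiparametric contaminated regression model:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vandekerkhove (arXiv:1111.2298) estimates a mixture of two regressions, one of them known, by minimizing the asymmetry of the residuals. His main theorem gives the almost sure rate $o(n^{-1/4+\gamma})$ for the Euclidean parameter, and two convergence results for the error distribution. As printed, the theorem is false. We give two models satisfying all its hypotheses: in one the estimator is not strongly consistent, and in the other its exact rate is $(\log\log n/n)^{1/6}$. Once a single quadratic term is added to the criterion, all three conclusions hold under the original hypotheses, and the rate improves to $(\log\log n/n)^{1/2}$. The proof uses the law of the iterated logarithm, the triangle inequality and a $2\times2$ Gram matrix.
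\end{abstract}

\noindent{\bf Keywords.} Mixture of regressions, minimum distance, symmetry, almost sure rate.

\section{Introduction}

Let $(X_i,Y_i)_{i\ge1}$ be iid copies of a pair $(X,Y)$ with probability density function (pdf)
\begin{equation}\label{model}
g(x,y)=h(x)\,[\,p f(y-\alpha-\beta x)+(1-p)f_0(y)\,],\qquad (x,y)\in\R^2 .
\end{equation}
The pdfs $f$ and $f_0$ are even, with cumulative distribution functions (cdfs) $F$ and $F_0$. Only $f_0$ is known. The aim is to estimate $f$, $F$ and the true value $\vartheta_*$ of $\vartheta=(p,\alpha,\beta)$.

Vandekerkhove \cite{V} introduced this model for ChIP-chip data, and adapted to it the symmetry method developed for univariate mixtures in \cite{BMV,BDV,BV}. We write $\check\vartheta_n,\check f_n,\check F_n$ for his estimators and $b_n$ for the bandwidth. Theorem 3.1 of \cite{V} asserts that, under conditions (R), (C) and (K) recalled below, almost surely and for $\gamma>0$,
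\begin{enumerate}[(a)]
\item $\|\check\vartheta_n-\vartheta_*\|=o(n^{-1/4+\gamma})$;
\item $\|\check f_n-f\|_{L_1}\to0$ if $n^{-1/4+\gamma}/b_n\to0$;
\item $\|\check F_n-F\|_\infty=O(n^{-1/4+\gamma}/b_n)+O(b_n^2)$, which is $O(n^{-1/6+\gamma})$ for $b_n=n^{-1/12}$.
\end{enumerate}
All our references to \cite{V} are to the arXiv text; we have not examined the journal version.

This theorem cannot be proved as it stands, because it is false (Theorem \ref{counter}). To first order, the criterion depends on $(\alpha,\beta)$ only through $\alpha+\beta E(X)$, so its Hessian is singular, contrary to Lemma 3.2 (iii) of \cite{V}. We therefore keep the hypotheses and the conclusions, and add one term to the criterion. Theorem \ref{main} proves (a), (b) and (c), in sharper form, for the resulting estimator. For the unmodified estimator, Theorem \ref{skew} recovers (b) and (c) under additional hypotheses.

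The proof works with the square root of the criterion, which is a seminorm. It never compares the empirical criterion with its limit and never differentiates either of them. This removes the bracketing estimates and second derivatives of \cite{V}, as well as its appeal to the rate theorem of \cite{BV}.

The closest later work is that of Bordes, Kojadinovic and Vandekerkhove \cite{BKV}. They prove asymptotic normality for a different, moment-based estimator, without symmetry but with eight moments of $X$; we need three. Our added term comes from the formula for $E(Y|X)$ on which their method rests. Comparing norms at a minimizer is a classical device \cite{PP}. Lopez, Milhaud and Vandekerkhove \cite{LMV} combine it with the iterated logarithm and Gram matrices in another contamination model. The use of half-planes and the computations behind Lemma \ref{ident} come from \cite{V}, and the integration by parts used for (b) goes back to Nadaraya \cite{N}. Slow rates caused by a rank-deficient Jacobian are well known in moment estimation \cite{DH}.

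Section 2 defines the estimators, and Section 3 contains the whole proof of the corrected theorem. Section 4 treats the unmodified estimator. The appendix checks that our counterexamples satisfy the hypotheses of \cite{V}.

\section{Estimating method}

As in \cite{V}, we write $\theta=(\alpha,\beta)$ and $\theta\odot x=\alpha+\beta x$. The parameter space is $\Theta=[\delta,1-\delta]\times\Phi$, with $\delta>0$ and $\Phi\subset\R\times(\R\setminus\{0\})$ compact and convex, and it contains $\vartheta_*=(p_*,\theta_*)$. Put $\mu=E(X)$ and $X_c=X-\mu$. We measure $\theta-\theta_*$ in the coordinates
$$
u=(\theta-\theta_*)\odot\mu,\qquad v=\beta-\beta_*,\qquad\mbox{so that}\qquad D:=(\theta-\theta_*)\odot X=u+vX_c .
$$
Let $F_\theta$ be the cdf of $Y-\theta\odot X$ and let $J_\theta(y)=EF_0(y+\theta\odot X)$. Their pdfs are denoted by $\Psi_\theta$ and $I_\theta$. Define
$$
H_1(y;\vartheta)=\frac{F_\theta(y)-(1-p)J_\theta(y)}{p},\qquad H(y;\vartheta)=H_1(y;\vartheta)+H_1(-y;\vartheta)-1 .
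$$
By (\ref{model}) and the symmetry of $f$ and $f_0$,
\begin{align}
pH_1(y;\vartheta)&=p_*EF(y+D)+(p-p_*)J_\theta(y),\label{H1}\\
pH(y;\vartheta)&=p_*E[F(y+D)-F(y-D)]+(p-p_*)A_\theta(y),\label{H}
\end{align}
where $A_\theta(y)=E[F_0(y+\theta\odot X)-F_0(y-\theta\odot X)]$. In particular $H_1(\cdot;\vartheta_*)=F$ and $H(\cdot;\vartheta_*)=0$.

Let $K$ be a kernel, $K_b=K(\cdot/b)/b$, and let $\hat F_{n,\theta}$ be the empirical cdf of the $Y_i-\theta\odot X_i$. Define $H_n$ like $H$, with $F_\theta$ and $J_\theta$ replaced by
$$
\tilde F_{n,\theta}=K_{b_n}*\hat F_{n,\theta},\qquad \hat J_{n,\theta}(y)=\frac1n\sum_{i=1}^nF_0(y+\theta\odot X_i).
$$
Let $(V_i)$ be iid from a law $Q$ with a positive pdf on $\R$, and put $\|\psi\|_n^2=n^{-1}\sum_{i\le n}\psi(V_i)^2$. The estimator of \cite{V} and its modification are any minimizers
\begin{align}
\check\vartheta_n&\in\arg\min_{\Theta}\ \|H_n(\cdot;\vartheta)\|_n^2,\label{old}\\
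\hat\vartheta_n&\in\arg\min_{\Theta}\ \big\{\|H_n(\cdot;\vartheta)\|_n^2+(p\beta-B_n)^2\big\}.\label{new}
\end{align}
Here $B_n$ is the instrumental-variable slope
$$
B_n=\frac{\sum_{i\le n}(w_i-\bar w_n)Y_i}{\sum_{i\le n}(w_i-\bar w_n)X_i},\qquad w_i=\arctan X_i,\qquad \bar w_n=\frac1n\sum_{i\le n}w_i .
$$
We use a bounded instrument only to avoid assuming $E(X^4)<\infty$.

For the functional parameter, let $(\tilde\varepsilon_i)$ be iid with pdf $f_0$, independent of the data. Let $\hat\Psi_{n,\theta}$ and $\tilde I_{n,\theta}$ be the kernel density estimators, with bandwidth $b_n'$, built on the $Y_i-\theta\odot X_i$ and on the $\tilde\varepsilon_i-\theta\odot X_i$. They may use different kernels, each satisfying (K) i) below, and $b_n'=b_n$ is allowed. Put
$$
f_{n,\vartheta}=\frac{\hat\Psi_{n,\theta}-(1-p)\tilde I_{n,\theta}}{p},\qquad F_{n,\vartheta}(y)=\int_{-\infty}^yf_{n,\vartheta}(t)\,dt .
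$$
Taking $\vartheta=\hat\vartheta_n$ gives $\hat f_n,\hat F_n$, and taking $\vartheta=\check\vartheta_n$ gives $\check f_n,\check F_n$. We have corrected two sign misprints in \cite{V}, in front of $\tilde I_{n,\theta}$ and of $\theta\odot X_i$.

\section{Identifiability and consistency}

\subsection{Assumptions}

The hypotheses of \cite{V} are as follows. A bar over a pdf denotes its Fourier transform, $m$ and $m_0$ are the variances of $f$ and $f_0$, and $W_*=\theta_*\odot X$.

\medskip\noindent{\bf Regularity conditions (R).}
\begin{enumerate}[i)]
\item $f$ and $f_0$ are positive and have finite third absolute moments.
\item They are twice differentiable, with bounded first and second derivatives.
\item $E(X^2)<\infty$.
\end{enumerate}
Two further conditions, (R) iv) and v), are recalled in the appendix; our proofs do not use them. By ii), $f$ and $f_0$ are bounded.

\medskip\noindent{\bf Contrast conditions (C).} These presuppose $E|X|^3<\infty$.
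\begin{enumerate}[i)]
\item $4\mu^3+3\mu E(X^2)+E(X^3)\ne0$.
\item No $\vartheta\in\Theta$ with $p\neq p_*$ satisfies
\begin{equation}\label{fourier}
p_*\bar f(t)\,E\sin(tD)=(p_*-p)\bar f_0(t)\,E\sin(t\,\theta\odot X),\qquad t\in\R.
\end{equation}
\item $3(m-m_0)E(W_*)\neq E(W_*^3)$. (In \cite{V} both sides are divided by $3E(W_*)$.)
\end{enumerate}

\noindent{\bf Kernel and bandwidth conditions (K).}
\begin{enumerate}[i)]
\item $K$ is an even, bounded, uniformly continuous pdf of bounded variation, with a finite second moment.
\item $b_n\searrow0$, $nb_n\to\infty$ and $\sqrt n\,b_n^2\to0$.
\end{enumerate}

Throughout, we assume (R) i)--iii), $E|X|^3<\infty$, (K) i) and $b_n,b_n'\to0$.

\subsection{Identifiability}

Put $A=A_{\theta_*}$ and $\kappa=E(X_c^3)$.

\begin{lem}\label{ident}
\begin{enumerate}[i)]
\item Under (C) ii), if $\vartheta\in\Theta$ and $H(\cdot;\vartheta)=0$, then $p=p_*$, $u=0$ and $\kappa v^3=0$.
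\item Under (C) iii), $A$ and $f$ are linearly independent.
\end{enumerate}
\end{lem}

\noindent{\sc Proof.} Let $\ell$ be an even pdf with variance $\sigma^2$, let $E|W|^3<\infty$, and put $S(y)=E\int_{-W}^W\ell(y+s)\,ds$. Fubini's theorem gives
\begin{equation}\label{S}
\int S=2E(W),\qquad \int y^2S(y)\,dy=2\sigma^2E(W)+\frac23E(W^3),\qquad \bar S(t)=\frac2t\,\bar\ell(t)E\sin(tW).
\end{equation}
Both expectations in (\ref{H}) are of this form.

i) The Fourier transform of the identity $H(\cdot;\vartheta)=0$ is (\ref{fourier}), so $p=p_*$. The first two formulas in (\ref{S}) then give $u=E(D)=0$ and $\kappa v^3=E(D^3)=0$.

ii) If $A=cf$, the same two formulas give $c=2E(W_*)$ and $cm=2m_0E(W_*)+\frac23E(W_*^3)$. This contradicts (C) iii). \hfill$\square$

\subsection{Statistical complexity and rates}

Put $r_n=(2\log\log n/n)^{1/2}$ and $\epsilon_n=r_n+b_n^2$. We use the following classical theorem of Kuelbs and Dudley \cite{KD}.

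\medskip\noindent{\bf Law of the iterated logarithm (LIL).} {\it Let $P_n$ be the empirical measure of an iid sample with law $P$ on $\R^2$. Almost surely, the sequence $(P_n-P)/r_n$ is relatively compact for uniform convergence over half-planes $\Gamma$. Its limit points are exactly the maps $\Gamma\mapsto\int_\Gamma s\,dP$ with $\int s\,dP=0$ and $\int s^2dP\le1$.}

\medskip
This section needs only the boundedness of the sequence. We fix an outcome, in an event of probability one, for which:
\begin{itemize}
\item the LIL holds for $(X_i,Y_i)$ and for $(X_i,\tilde\varepsilon_i)$;
\item the sample means of $X_i,Y_i,w_i,w_iX_i,w_iY_i$ are within $O(r_n)$ of their expectations (the scalar Hartman--Wintner law, as these variables are square integrable);
\item the empirical law of the $V_i$ converges weakly to $Q$.
\end{itemize}
All later arguments are deterministic. Constants may depend on the outcome.

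\begin{lem}\label{tech}
\begin{enumerate}[i)]
\item $\sup_\Theta\|H_n(\cdot;\vartheta)-H(\cdot;\vartheta)\|_\infty=O(\epsilon_n)$ and $B_n=p_*\beta_*+O(r_n)$.
\item With $R_v(y)=E[F(y+vX_c)-F(y-vX_c)]$, we have $\|R_v\|_\infty\le Cv^2$ and
\begin{equation}\label{exp}
pH(\cdot;\vartheta)=(p-p_*)A_\theta+2p_*u\,\phi_\theta+p_*R_v ,
\end{equation}
where $A_\theta\to A$ and $\phi_\theta\to f$ uniformly as $\theta\to\theta_*$.
\item Let $\psi_1,\dots,\psi_k$ be bounded, continuous and linearly independent, and let $\psi_{j,n}\to\psi_j$ uniformly. There is $c>0$ such that, for all large $n$ and all $a\in\R^k$,
$$\Big\|\sum_ja_j\psi_{j,n}\Big\|_n\ge c\sum_j|a_j|.$$
The same holds along subsequences.
\end{enumerate}
\end{lem}

\noindent{\sc Proof.} i) The difference $\hat F_{n,\theta}(y)-F_\theta(y)$ is the value of $P_n-P$ on a half-plane. The difference
$$
\hat J_{n,\theta}(y)-J_\theta(y)=\int(P_n-P)\{(x,z):e-\theta\odot x\le y\}\,f_0(e)\,de
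$$
is an average of its values on vertical half-planes. Both are thus $O(r_n)$, uniformly in $(\theta,y)$. Convolution with $K_b$ does not increase the supremum norm. Also $\|K_b*F_\theta-F_\theta\|_\infty\le Cb^2$, since $K$ is even and $F_\theta''$ is bounded uniformly in $\theta$. This proves the first claim.

Since $E(Y|X)=p_*\,\theta_*\odot X$, we have ${\rm cov}(\arctan X,Y)=p_*\beta_*\,{\rm cov}(\arctan X,X)$. The last covariance is positive because $\arctan$ is strictly increasing. As $B_n$ is the ratio of the corresponding empirical covariances, the second claim follows.

ii) Identity (\ref{exp}) is (\ref{H}) with
$$
\phi_\theta(y)=\frac12\int_0^1E[f(y+vX_c+su)+f(y-vX_c-su)]\,ds .
$$
The two limits hold because $F_0$ and $f$ are Lipschitz. The bound on $R_v$ follows from $E(X_c)=0$ and $|F(y+a)-F(y-a)-2af(y)|\le\|f'\|_\infty a^2$.

iii) The Gram matrix of the $\psi_{j,n}$ for $\|\cdot\|_n$ converges to that of the $\psi_j$ in $L_2(Q)$. The limit is positive definite because $Q$ has full support. \hfill$\square$

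\begin{thm}\label{main}
Under (C) ii) and iii), almost surely:
\begin{enumerate}[i)]
\item $\|\hat\vartheta_n-\vartheta_*\|=O(r_n+b_n^2)$;
\item $\|\hat f_n-f\|_{L_1}\to0$ if $r_n/b_n'\to0$;
\item $\|\hat F_n-F\|_\infty=O(r_n+b_n^2+b_n'^{\,2})$.
\end{enumerate}
\end{thm}

\noindent{\it Comment.} Under (K) ii), the rate in i) is $O(r_n)$, which implies (a). The bandwidths required in (b) and recommended in (c) violate (K) ii). So \cite{V} must be read either with one bandwidth and without (K) ii), or with a second bandwidth for the plug-in step. Points ii) and iii) imply (b) and (c) on both readings. Condition (C) i) is not needed.

\medskip\noindent{\sc Proof.} i) By Lemma \ref{tech} i), the criterion in (\ref{new}) is $O(\epsilon_n^2)$ at $\vartheta_*$, hence also at $\hat\vartheta_n$. The same lemma and the triangle inequality give
\begin{equation}\label{basic}
\|H(\cdot;\hat\vartheta_n)\|_n=O(\epsilon_n),\qquad \hat p_n\hat\beta_n-p_*\beta_*=O(\epsilon_n).
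\end{equation}
Let $\vartheta$ be a limit point of $(\hat\vartheta_n)$. Along a subsequence $H(\cdot;\hat\vartheta_n)\to H(\cdot;\vartheta)$ uniformly, so $H(\cdot;\vartheta)=0$ by (\ref{basic}) and Lemma \ref{tech} iii) with $k=1$. Lemma \ref{ident} i) gives $p=p_*$ and $u=0$, and then $p\beta=p_*\beta_*$ gives $v=0$. As $\Theta$ is compact, $\hat\vartheta_n\to\vartheta_*$.

Now apply Lemma \ref{tech} iii) to the first two terms of (\ref{exp}), whose limits $A$ and $f$ are independent by Lemma \ref{ident} ii). With (\ref{basic}) this gives
\begin{equation}\label{pu}
|\hat p_n-p_*|+|\hat u_n|=O(\epsilon_n+\hat v_n^2).
\end{equation}
Since $pv=(p\beta-p_*\beta_*)-(p-p_*)\beta_*$ and $p\ge\delta$, we deduce $|\hat v_n|=O(\epsilon_n+\hat v_n^2)$. But $\hat v_n\to0$, so $\hat v_n=O(\epsilon_n)$. Inserting this in (\ref{pu}) proves i).

ii) We use only $\hat\vartheta_n\to\vartheta_*$. Write $b=b_n'$ and let $\|K\|_{TV}$ be the total variation of $K$. Integration by parts gives
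$$
\|\hat\Psi_{n,\theta}-K_b*\Psi_\theta\|_\infty\le\frac{\|K\|_{TV}}{b}\,\|\hat F_{n,\theta}-F_\theta\|_\infty=O(r_n/b),
$$
uniformly in $\theta$. Since $f$ and $f_0$ are Lipschitz, $\|K_b*\Psi_\theta-\Psi_{\theta_*}\|_\infty\le C(b+\|\theta-\theta_*\|)$. The pdfs $\hat\Psi_{n,\hat\theta_n}$ therefore converge to the pdf $\Psi_{\theta_*}$ pointwise, hence in $L_1$ by Scheff\'e's lemma. The same argument for the sample $(X_i,\tilde\varepsilon_i)$ gives $\tilde I_{n,\hat\theta_n}\to I_{\theta_*}$ in $L_1$. It remains to note that $p_*f=\Psi_{\theta_*}-(1-p_*)I_{\theta_*}$.

iii) The bound on smoothed empirical cdfs from the proof of Lemma \ref{tech} i), applied to both samples, gives
\begin{equation}\label{F1}
\sup_\Theta\|F_{n,\vartheta}-H_1(\cdot;\vartheta)\|_\infty=O(r_n+b_n'^{\,2}).
\end{equation}
Moreover $|EF(y+D)-F(y)-uf(y)|\le\frac12\|f'\|_\infty E(D^2)$, so (\ref{H1}) gives
\begin{equation}\label{F2}
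\|H_1(\cdot;\vartheta)-F\|_\infty\le C(|p-p_*|+|u|+v^2),\qquad\vartheta\in\Theta .
\end{equation}
Together with i), these two bounds prove iii). \hfill$\square$

\medskip\noindent{\it Remark.} The added term served only to control $v$. Suppose $|v|\le C|u|$ on $\Phi$, as when the intercept is known and $\mu\ne0$. This inequality then does the same job, and the theorem holds for the unmodified estimator with the same proof.

\section{The unmodified estimator}

\subsection{Role of the skewness of the design}

Consider the line $\vartheta(v)=(p_*,\alpha_*-v\mu,\beta_*+v)$, on which $u=0$. By (\ref{exp}), $H(\cdot;\vartheta(v))=R_v=O(v^2)$. The limiting criterion $\int H^2dQ$ is thus $O(v^4)$ on this line, so its Hessian at $\vartheta_*$ is singular.

If $X$ is symmetric about $\mu$, then $R_v=0$ and the limiting criterion vanishes on the whole line. Condition (C) i) does not exclude this case. By Lemma \ref{ident}, the relevant quantity is $\kappa=2\mu^3-3\mu E(X^2)+E(X^3)$.

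If $f''$ is uniformly continuous, Taylor's formula gives
\begin{equation}\label{cubic}
R_v=v^3\rho_v,\qquad \rho_v(y)=\frac12\int_0^1(1-s)^2E\big[X_c^3\{f''(y+svX_c)+f''(y-svX_c)\}\big]\,ds,
\end{equation}
and by dominated convergence $\rho_v\to\kappa f''/3$ uniformly as $v\to0$.

\begin{thm}\label{skew}
Assume (C) ii) and $\kappa\ne0$. The following hold almost surely.
\begin{enumerate}[i)]
\item $\check\vartheta_n\to\vartheta_*$, and $\|\check f_n-f\|_{L_1}\to0$ if $r_n/b_n'\to0$.
\item If also (K) ii) holds, $f''$ is uniformly continuous, and $A,f,f''$ are linearly independent, then
$$
|\check p_n-p_*|+|\check u_n|+|\check v_n|^3=O(r_n),\qquad \|\check F_n-F\|_\infty=O(r_n^{2/3}+b_n'^{\,2}).
$$
\end{enumerate}
\end{thm}

\noindent Since $r_n^{2/3}=o(n^{-1/4})$, this contains (b) and (c) under the stated additional hypotheses.

\medskip\noindent{\sc Proof.} As in (\ref{basic}), $\|H(\cdot;\check\vartheta_n)\|_n=O(\epsilon_n)$. Every limit point of $(\check\vartheta_n)$ thus satisfies $H(\cdot;\vartheta)=0$, and equals $\vartheta_*$ by Lemma \ref{ident} i). The proof of Theorem \ref{main} ii) then gives the convergence of $\check f_n$. For ii), apply Lemma \ref{tech} iii) to the three terms of (\ref{exp}), using (\ref{cubic}). Then use (\ref{F1}) and (\ref{F2}). \hfill$\square$

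\subsection{Two counterexamples}

Let $f=f_0$ be the ${\cal N}(0,1)$ pdf. Let $X=N+\xi$, where $N\sim{\cal N}(0,1)$ is independent of the Bernoulli variable $\xi$ with mean $\lambda$. Take
$$
\vartheta_*=(0.7,2,1),\qquad \Theta=[0.1,0.9]\times[1,3]\times[2/3,4/3].
$$
Model {\bf M1} has $\lambda=1$, so its design is Gaussian. Model {\bf M2} has $\lambda=1/3$, so $\kappa=2/27$. In both, $\vartheta_*$ is interior to $\Theta$ and all of (R) and (C) hold, as shown in the appendix.

\begin{thm}\label{counter}
Assume (K). The following hold almost surely, for every choice of minimizers in (\ref{old}).
\begin{enumerate}[i)]
\item In M1, none of $\|\check\vartheta_n-\vartheta_*\|$, $\|\check F_n-F\|_\infty$ and $\|\check f_n-f\|_{L_1}$ tends to $0$.
\item In M2, $0<\limsup_n r_n^{-1/3}|\check\beta_n-\beta_*|<\infty$.
\end{enumerate}
\end{thm}

\noindent Point ii) shows that correcting (C) i) to $\kappa\neq0$ does not save (a).

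\medskip\noindent{\sc Proof.} By (\ref{S}), the Fourier transforms of $A,f,f''$, divided by $\bar f$, are $2E\sin(tW_*)/t$, $1$ and $-t^2$. The first is not identically zero and vanishes at infinity, so $A,f,f''$ are linearly independent. In M2, Theorem \ref{skew} therefore gives consistency and the upper bound in ii).

Suppose that $\check\vartheta_n\to\vartheta_*$ in M1, or that $\check v_n=o(r_n^{1/3})$ in M2. Since $R_v=0$ in M1 and (\ref{cubic}) holds in M2, in either case
\begin{equation}\label{absurd}
\check\vartheta_n\to\vartheta_*\qquad\mbox{and}\qquad\|R_{\check v_n}\|_\infty=o(r_n).
\end{equation}
We derive a contradiction along a subsequence supplied by the LIL. Put
$$
k(x,y)=\eta\,h(x)\,[f'''(e)-4(x-\mu)f''(e)],\qquad e=y-\theta_*\odot x .
$$
Then $\int k(x,y)\,dy=0$ for every $x$. Since $g(x,y)\ge p_*h(x)f(e)$, we have $\int k^2/g\le1$ for a small enough $\eta>0$. The LIL with $s=k/g$ gives a subsequence along which
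$$P_n(\Gamma)=P(\Gamma)+r_n\int_\Gamma k+o(r_n)$$
uniformly over half-planes. We work along this subsequence.

The integral of $k$ over a vertical half-plane is $0$. Over $\{(x,z):z-\theta\odot x\le y\}$ it is
$$
T_\theta(y)=\eta\,E[f''(y+D)-4X_cf'(y+D)].
$$
This function is Lipschitz in $(\theta,y)$, and $T_{\theta_*}=\eta f''$. Since $b_n^2=o(r_n)$, the proof of Lemma \ref{tech} i) now gives $\hat J_{n,\theta}=J_\theta+o(r_n)$ and $\tilde F_{n,\theta}=F_\theta+r_nT_\theta+o(r_n)$. Hence, uniformly in $(y,\vartheta)$,
\begin{equation}\label{pert}
pH_n(y;\vartheta)=pH(y;\vartheta)+r_n[T_\theta(y)+T_\theta(-y)]+o(r_n).
\end{equation}

In each model there is a point of $\Theta$ at which the right-hand side is uniformly $o(r_n)$.
\begin{itemize}
\item In M1, take $\vartheta(1/4)$. There $H=0$ and $D=X_c/4$. Gaussian integration by parts gives $E[X_cf'(y+X_c/4)]=\frac14Ef''(y+X_c/4)$, so $T_\theta=0$.
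\item In M2, take $\vartheta(v_n)$ with $p_*\kappa v_n^3/3=-2\eta r_n$. By (\ref{cubic}), the first two terms are $-2\eta r_nf''+o(r_n)$ and $2\eta r_nf''+o(r_n)$.
\end{itemize}
By minimality, $\|H_n(\cdot;\check\vartheta_n)\|_n=o(r_n)$. With (\ref{exp}), (\ref{absurd}) and (\ref{pert}), this reads
$$
\big\|(\check p_n-p_*)A_{\check\theta_n}+2p_*\check u_n\phi_{\check\theta_n}+2\eta r_nf''\big\|_n=o(r_n).
$$
By Lemma \ref{tech} iii), the left-hand side is at least $2c\eta r_n$ for large $n$. This contradiction proves ii) and the first claim of i).

In M1, $(\check\vartheta_n)$ thus has a limit point other than $\vartheta_*$. As in Theorem \ref{skew}, $H$ vanishes at this point, so by Lemma \ref{ident} i) it is $\vartheta(v)$ for some $v\ne0$. By (\ref{F1}) and (\ref{H1}), a subsequence of $\check F_n$ converges uniformly to the ${\cal N}(0,1+v^2)$ cdf, which is not $F$. Finally, $\|\check F_n-F\|_\infty\le\|\check f_n-f\|_{L_1}$. \hfill$\square$

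\section{Appendix}

\subsection{\it Conditions (R) in models M1 and M2}

Conditions i)--iii) are clear. Condition iv) of \cite{V} requires
$$
\iint|x|^i\,|F_0(y+\theta_*\odot x)-F_0(y-\theta_*\odot x)|\,h(x)\,dx\,dy<\infty,\qquad i=0,2,
$$
and $y^i(F_0(y+a)-F_0(y-a))\to0$ as $|y|\to\infty$, for $i=1,3$ and all $a$. The integral equals $2E(|X|^i|W_*|)$, which is finite, and the limits hold for Gaussian tails.

Condition v) requires, for $0\le i\le j\le2$, integrable majorants independent of $\theta$ for
$$|x^if^{(j)}(y+(\theta-\theta_*)\odot x)|\,h(x)\qquad\mbox{and}\qquad|x^if_0^{(j)}(y+\theta\odot x)|\,h(x).$$
Both shifts are bounded by $M(x)=3+2|x|$, and $|f^{(j)}(z)|\le Ce^{-z^2/4}$. So $C|x|^ih(x)\exp\{-(|y|-M(x))_+^2/4\}$ is a majorant. Its integral in $y$ is at most $C'|x|^i(1+|x|)h(x)$, which is integrable in $x$.

\subsection{\it Conditions (C) in models M1 and M2}

The moments $\mu=\lambda$, $E(X^2)=1+\lambda$ and $E(X^3)=4\lambda$ are positive, which gives i). They also give $E(W_*)>0$ and $E(W_*^3)>0$. Since $m=m_0$, iii) holds.

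For ii), equation (\ref{fourier}) becomes
$$
p_*E\sin(t(\theta-\theta_*)\odot\xi)=(p_*-p)\,e^{-(\beta^2-v^2)t^2/2}\,E\sin(t\,\theta\odot\xi),\qquad t\in\R .
$$
On $\Theta$ we have $|v|\le1/3<\beta$, so the right-hand side tends to $0$ as $t\to\infty$. The left-hand side is a finite sum of sines, so it must vanish identically. Differentiating the right-hand side at $t=0$ gives $(p_*-p)(\alpha+\beta\lambda)=0$. As $\alpha+\beta\lambda>0$, we get $p=p_*$.

\end{document}
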